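# Evidential Probes with Many Classes: Optimal OOD Detection and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

An Evidential Probe Network (EPN) adds an uncertainty head to a frozen classifier. Yu et al. (2025) proved that an EPN trained with the Intra-Class Evidence (ICE) loss separates two symmetric Gaussian classes from an out-of-distribution (OOD) class at their midpoint. We prove a stronger guarantee for any number $C$ of classes, in any dimension and with any priors, provided the squared distances between class means differ by a factor of at most $4/3$. The trained probe attains the smallest ranking error of any detector, up to a factor exponentially close to one. With equal priors, a squared separation of order $\log C$ suffices, and this order is necessary. We also locate the OOD means that the probe detects, which include left-out classes. Some geometric hypothesis is unavoidable: for four classes in the plane, the ICE-optimal probe can have ranking error at least $3/4-o(1)$ while the optimal error tends to zero.

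## 1 Introduction

A node classifier should report high epistemic uncertainty on nodes unlike its in-distribution (ID) training data. Evidential deep learning expresses this uncertainty through the total evidence of a Dirichlet distribution (Sensoy et al., 2018). The EPN of Yu et al. (2025) learns the total evidence from the representations of a frozen graph neural network, so that the classifier need not be retrained.

The method's guarantee is Theorem 3 of that paper. It concerns two equally likely classes $\mathcal N(\pm\mu,\Sigma)$, an OOD class $\mathcal N(0,\Sigma)$, and a probe whose two preactivations sum to zero. The ICE-optimal probe misranks an ID–OOD pair with vanishing probability, and the proof gives the bound $8/(\mu^\top\Sigma^{-1}\mu)$. The authors suggest that more classes could be treated in the same way, but give no such theorem. Their argument minimizes the loss pointwise through the identity $(1+e^t)/(1+e^{-t})=e^t$, which is special to two classes.

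We obtain four results. First, for three or more nearly equidistant classes, the preactivations of the optimal probe are exponentially close to the centered logits. Second, for every $C\ge2$ its ranking error is exponentially small and asymptotically Bayes-optimal. This is our main theorem, and it contains the earlier one. Third, we determine, up to a thin boundary layer, where an OOD class must lie to be detected. Lastly, we show that the multi-class statement is false for general class means.

## 2 Related Work

**Evidential deep learning.** The closest work is Yu et al. (2025), which builds on the binary Gaussian analysis of Yu, Lou and Chen (2024). We use their model, their loss and their solution for $C=2$. Shen et al. (2024) characterize the optima of common evidential losses and interpret the resulting models as energy-based OOD detectors. Theorem 1 proves a connection of this kind for ICE. Meneghini et al. (2026) extend the analysis of Shen et al. to other graph evidential losses, and Chun et al. (2026) study another post-hoc evidential head. We know of no earlier analysis of the ICE minimizer for $C\ge3$.

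**OOD detection in Gaussian mixtures.** The energy score is due to Liu et al. (2020). Morteza and Li (2022) prove guarantees for a prescribed energy-type score on Gaussian mixtures. They also observe that logits with the same softmax can have different energies. Here the score is learned, and the main task is to find which score the loss selects. The optimality of likelihood ratios, used in Proposition 1, is the classical Neyman–Pearson principle.

## 3 Preliminary

### 3.1 Problem Formulation

The label $Y\in\{1,\dots,C\}$ has priors $\pi_c>0$. The representation satisfies $z\mid Y=c\sim\mathcal N(\mu_c,\Sigma)$, with distinct means and positive definite $\Sigma$. An independent OOD sample $z_0$ is Gaussian with covariance $\Sigma$ and mean $C^{-1}\sum_c\mu_c$.

The model and the probes below are preserved by invertible affine changes of coordinates. We therefore take $\Sigma=I$ and $\sum_c\mu_c=0$, so that all distances are Mahalanobis distances. Put
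$$D_{cj}=|\mu_c-\mu_j|^2,\qquad \Delta^2=\min_{c\ne j}D_{cj},\qquad R=\min_c|\mu_c|,\qquad \lambda=\log\frac1{\min_c\pi_c}\ge\log C.$$

As in Yu et al. (2025), the frozen classifier outputs the Bayes posterior $p(z)$. Thus $p=\operatorname{softmax}(l)$ for unique affine functions $l_c$ with $\sum_c l_c\equiv0$. We call these the *centered logits*. They satisfy $\nabla l_c=\mu_c$.

### 3.2 Uncertainty Quantification in EPN

A *probe* is a tuple of affine functions $a_c(z)=w_c\cdot z+b_c$ with $\sum_c a_c\equiv0$. Its hidden layer, total evidence and epistemic uncertainty are
$$q_c=e^{a_c},\qquad S=\sum_cq_c,\qquad u_{\rm epi}=\frac C{C+S}.$$
For $C=2$, this is exactly the architecture in Theorem 3 of Yu et al. (2025).

The *ranking error* of a score $S$ is
$$\operatorname{Err}(S)=\mathbb P\big(S(z_0)\ge S(z)\big).$$
For a probe, it is the probability that the OOD sample fails to receive strictly higher uncertainty. Let $\operatorname{Err}^*$ be its infimum over all measurable scores.

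### 3.3 Optimization of EPN

The ICE risk is an expectation over ID data only:
$$L(a)=\mathbb E\,\big|(C+S)p-q\big|^2.$$
A probe is *optimal* if it minimizes $L$, and *admissible* if $L(a)\le L(l)$. Every optimal probe is admissible.

## 4 Methodology

We study all admissible probes at once. Define
$$g_c=a_c-l_c,\qquad v=Sp-q,\qquad V=\mathbb E|v|^2.$$
The ICE residual is $Cp+v$, and $v=0$ when $a=l$. Since $p$ is the posterior, $\mathbb E[p\cdot v]=\mathbb Ev_Y$. Therefore
$$L(a)-L(l)=2C\,\mathbb Ev_Y+V.\tag{1}$$
Using Cauchy–Schwarz, every admissible probe satisfies
$$V\le-2C\,\mathbb Ev_Y,\qquad V\le4C^2.\tag{2}$$

For an affine function $g$, write $\|g\|=|\nabla g|+|g(0)|$. Our main tool says that when $V$ is bounded, either $g_c$ and $g_j$ nearly agree or $a_c$ obeys a pointwise upper bound.

**Lemma 1.** *For any means, any choice of origin, any probe, any classes $c\ne j$ and $k$, and any point $x$,*
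$$\min\{1,\|g_c-g_j\|\}\;e^{a_c(x)-(l_c-l_j)_+(x)-|x-\mu_k|^2/4}\le60(2+|x|)\,e^{2|\mu_c-\mu_j|}\sqrt{V/\pi_k}.\tag{3}$$
*Moreover, an optimal probe exists.*

We group together classes whose functions $g_c$ nearly agree. Applying (3) at suitable points and using $\sum_c a_c\equiv0$ then shows that there is only one group.

## 5 Theoretical Analysis

**Problem Setup.** The positive results use the following assumption, in which $K$ is a sufficiently large absolute constant. It does not depend on $C$, the dimension or the priors.

**Assumption 1.** *We have $D_{cj}\le\frac43\Delta^2$ for all $c,j$, and $\Delta^2\ge K\lambda$.*

The first condition always holds when $C=2$. It also holds for the regular simplex associated with neural collapse (Papyan et al., 2020). It does not require affinely independent means, so $C$ may exceed the dimension.

We first record the benchmark. Let $\Phi$ be the standard normal distribution function.

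**Proposition 1.** *For any means, the score $F=\log\sum_ce^{l_c}$ attains $\operatorname{Err}^*$, and*
$$e^{-\lambda}\Phi(-R/\sqrt2)\le\operatorname{Err}^*\le\tfrac C2e^{-R^2/4}.$$
*For a regular simplex with equal priors and $\Delta^2\le\log C$, we have $\operatorname{Err}^*\ge\frac12(1-C^{-1/4})$.*

**EPN Optimized with the ICE Loss.** For two classes, Yu et al. (2025) found the optimum $a=2l$. The answer changes once a third class is present.

**Theorem 1.** *Under Assumption 1 with $C\ge3$, every admissible probe satisfies*
$$\max_c\|a_c-l_c\|\le e^{-\Delta^2/40}.$$

This leads to the main result.

**Theorem 2.** *Under Assumption 1, for every $C\ge2$, every optimal probe satisfies*
$$\operatorname{Err}^*\le\operatorname{Err}(S)\le\big(1+e^{-\Delta^2/50}\big)\operatorname{Err}^*\le Ce^{-R^2/4}\le Ce^{-\Delta^2/16}.$$
*For $C\ge3$, the same holds for every admissible probe.*

Taking $C=2$ with equal priors recovers Theorem 3 of Yu et al. (2025), with an exponential bound in place of $8/R^2$. Although the probe sees no OOD data, it asymptotically matches a detector that knows both distributions. With equal priors the required separation is $\Delta^2\ge K\log C$. By Proposition 1, no detector can improve this order.

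**Other OOD Locations.** Let $z_\nu\sim\mathcal N(\nu,I)$ be independent of $(Y,z)$, and define
$$\gamma(\nu)=\tfrac12\Big(R^2-|\nu|^2+\min_c|\nu-\mu_c|^2\Big),\qquad \varepsilon_\nu=C\,\Phi\!\left(-\frac{|\gamma(\nu)|-3\lambda}{\sqrt2\,\Delta}\right).$$

**Theorem 3.** *Suppose Assumption 1 holds and $|\nu|\le e^{\Delta^2/50}$. Every optimal probe has the following properties.*

1. *If $\gamma(\nu)>3\lambda$, then $\mathbb P(S(z_\nu)\ge S(z))\le\varepsilon_\nu$.*
2. *If $\gamma(\nu)<-3\lambda$ and $|\mu_y|=R$, then $\mathbb P(S(z_\nu)\ge S(z)\mid Y=y)\ge1-\varepsilon_\nu$.*
3. *If $\Delta^2\le|\nu-\mu_c|^2\le\frac43\Delta^2$ for all $c$, then $\mathbb P(S(z_\nu)\ge S(z))\le e^{-\Delta^2/150}$.*

Thus, up to a boundary layer, the detection region is the polyhedron $\{\gamma>0\}$. Part 3 covers a class left out of a nearly equidistant family. Leaving out classes is the protocol used in the graph experiments of Yu et al. (2025).

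**Failure for General Means.** Large separation alone is not sufficient.

**Theorem 4.** *Fix a sufficiently large $T$. Consider four equally likely classes in $\mathbb R^2$ with covariance $I$ and means $\sigma m_c$, where*
$$m_1=(T,0),\qquad m_2=(0,1),\qquad m_3=(0,-1),\qquad m_4=(-1,0).$$
*Place the OOD class at their centroid. As $\sigma\to\infty$, we have $\operatorname{Err}^*\to0$, but every choice of optimal probes satisfies*
$$\liminf_{\sigma\to\infty}\operatorname{Err}(S)\ge\tfrac34.$$

All proofs are in Appendix B.

## 6 Conclusion

For nearly equidistant classes, ICE training gives an asymptotically optimal OOD detector at an order-optimal separation. For general means it can do worse than random ranking.

Like the binary theorem, these results concern the population ICE risk, a Bayes classifier and preactivations that sum to zero. Theorem 1 needs this last constraint, since $a_c=l_c-l_1$ has the same risk as $l$. We have not determined the minimizers without it. We have also not optimized $K$, which is very large in our proof, or the ratio $4/3$.

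# Supplementary Materials

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $f$, $\phi$ | Densities of $z$ and $z_0$ |
| $\mathbb E_k$ | Expectation given $Y=k$ |
| $\zeta$ | Standard Gaussian vector |
| $\mathbf e_c$ | Standard basis vector of $\mathbb R^C$ |
| $\rho$ | $1/(C-1)$ |
| $M$ | $C^{-1}\sum_c\lvert\mu_c\rvert^2=C^{-2}\sum_{i<k}D_{ik}$ |
| $\bar D_c$ | $C^{-1}\sum_kD_{ck}=\lvert\mu_c\rvert^2+M$ |

In Sections B.3–B.5, $o(\Delta^2)$ denotes a quantity whose ratio to $\Delta^2$ tends to zero as $K\to\infty$, uniformly under Assumption 1. Absolute constants, $\Delta$, $\lambda$ and $\log C$ are all $o(\Delta^2)$. Inequalities in those sections hold once $K$ is large enough.

## B Theoretical Analysis

### B.1 Lemma 1

Let $G=g_j-g_c$. We have $p_cv_j-p_jv_c=p_jq_c(1-e^G)$. The left side has absolute value at most $\sqrt2\max(p_c,p_j)|v|$. Hence
$$|v|^2\ge\tfrac12e^{2a_c-2(l_c-l_j)_+}(1-e^G)^2.\tag{4}$$
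A Gaussian change of measure gives
$$V\ge\pi_ke^{-|x-\mu_k|^2/2}\,\mathbb E\Big[|v(x+\zeta)|^2e^{-\zeta\cdot(x-\mu_k)}\Big].\tag{5}$$

Consider the three events
$$(2w_c-x+\mu_k)\cdot\zeta\ge0,\qquad(\mu_c-\mu_j)\cdot\zeta\le2|\mu_c-\mu_j|,\qquad|G(x+\zeta)|\ge\tfrac1{10}\max\{|G(x)|,|\nabla G|\}.$$
The first has probability at least $1/2$, and the second fails with probability below $0.03$. The third always holds if $\nabla G=0$. Otherwise it fails with probability at most $0.16$: use the bound $0.4$ on the standard normal density when $|G(x)|\le2|\nabla G|$, and the tail $\Phi(-1.8)$ when $|G(x)|>2|\nabla G|$. So all three hold with probability at least $1/4$.

We have $\|G\|\le(2+|x|)\max\{|G(x)|,|\nabla G|\}$ and $|1-e^t|\ge\frac12\min(1,|t|)$. On the third event, therefore,
$$|1-e^{G(x+\zeta)}|\ge\frac{\min(1,\|G\|)}{20(2+|x|)}.$$
Insert (4) into (5), restrict to the three events and take square roots. This proves (3), since $\sqrt{3200}<60$.

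For existence, fix $c$ and an admissible probe. If $\|g_c-g_j\|\le1$ for all $j$, then $\|g_c\|\le1$, because $\sum_jg_j\equiv0$. Otherwise (2) and (3) bound $a_c$ from above on any fixed ball. In both cases $a_c$ has an upper bound on that ball that is independent of the probe. The identity $\sum_ca_c\equiv0$ then gives lower bounds.

The admissible set is thus bounded, and it contains $l$. By Fatou's lemma $L$ is lower semicontinuous, so it attains its minimum. ∎

### B.2 Proposition 1

We have $f/\phi=\sum_c\pi_ce^{\mu_c\cdot z-|\mu_c|^2/2}$, so $e^F$ is a constant multiple of $f/\phi$. Symmetrizing in the two samples shows that every score satisfies
$$\operatorname{Err}\ge\tfrac12\iint\min\{f(x)\phi(x'),f(x')\phi(x)\}\,dx\,dx'.\tag{6}$$
Equality holds for $F$, whose level sets are null because it is analytic and nonconstant.

Bounding the minimum by the geometric mean gives
$$\operatorname{Err}^*\le\tfrac12\Big(\int\sqrt{f\phi}\Big)^2\le\tfrac12\Big(\sum_c\sqrt{\pi_c}\,e^{-|\mu_c|^2/8}\Big)^2\le\tfrac C2e^{-R^2/4}.$$
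For the lower bound, take $c$ with $|\mu_c|=R$ and use $f\ge\pi_c\phi(\cdot-\mu_c)$ in (6). The optimal error for this single Gaussian against $\phi$ is $\Phi(-R/\sqrt2)$.

For the regular simplex, distinct means have negative inner products and $R^2\le\Delta^2/2$. Thus
$$\chi^2(f\|\phi)=C^{-2}\sum_{c,j}e^{\mu_c\cdot\mu_j}-1\le e^{R^2}/C\le C^{-1/2}.$$
The right side of (6) equals $\frac12\big(1-\operatorname{TV}(f\otimes\phi,\phi\otimes f)\big)$. This total variation distance is at most $2\operatorname{TV}(f,\phi)\le\sqrt{\chi^2(f\|\phi)}$. ∎

### B.3 Theorem 1

**Geometry.** The identity
$$C^2|\mu_c|^2=(C-1)\sum_kD_{ck}-\sum_{i<k;\ i,k\ne c}D_{ik}$$
places $C^2|\mu_c|^2/\Delta^2$ between $(C^2-1)/3$ and $(C-1)(5C-2)/6$. Dropping the last sum also bounds it by $\frac43(C-1)^2$. Hence
$$\tfrac14\Delta^2\le|\mu_c|^2\le\tfrac56\Delta^2,\qquad|\rho\mu_c|^2\le\frac{4\Delta^2}{3C^2}.\tag{7}$$

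Let $h_c(x)=\mu_c\cdot x-\frac12|\mu_c|^2+\frac12M$. Then
$$(h_c-h_j)(x)=\tfrac12\big(|x-\mu_j|^2-|x-\mu_c|^2\big),\qquad l_c-h_c=\log\pi_c-C^{-1}\sum_k\log\pi_k.$$
Replacing $l$ by $h$, in one logit or in a difference of two, therefore costs at most $\lambda$.

**Groups.** Fix an admissible probe and set $\delta=10^{-5}$. Join $c$ and $j$ if $\|g_c-g_j\|\le e^{-\delta\Delta^2}$, and call the connected components *groups*. All test points below lie in the ball $\mathcal B=\{|x|\le2\Delta\}$.

Within a group, $\|g_c-g_j\|\le Ce^{-\delta\Delta^2}$, so $|g_c-g_j|\le1$ on $\mathcal B$. For $c,j$ in different groups, Lemma 1 gives $V>0$ and
$$a_c(x)\le(h_c-h_j)_+(x)+\tfrac14|x-\mu_k|^2+\tau\qquad(x\in\mathcal B,\ \text{any }k).\tag{8}$$
Here $\tau=\frac12\log V+\delta\Delta^2+o(\Delta^2)$ is a single number, valid for all $c,j,k,x$. By (2), $\tau\le2\delta\Delta^2$.

**Step 1: the theorem holds if there are at most two groups.** Take $c\ne j$ with $|\mu_c|\ge|\mu_j|$, and let $x=\mu_c+\mu_j$. Then
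$$\min(h_c,h_j)(x)-\tfrac14|x-\mu_c|^2=\tfrac14|\mu_j|^2+\mu_c\cdot\mu_j+\tfrac12M=\tfrac34\bar D_j+\tfrac12\bar D_c-\tfrac34M-\tfrac12D_{cj}.$$
Expand the right side in squared distances and multiply by $8C^2$. For $k\ne c,j$, the coefficients of $D_{jk}$ and $D_{ck}$ are $6C-6$ and $4C-6$. The coefficient of $D_{cj}$ is $-(4C^2-10C+6)$, and every other pair has coefficient $-6$. So the expression is at least
$$\frac{(10C^2-32C+24)-\frac43(7C^2-25C+24)}{8C^2}\Delta^2=\frac{C^2+2C-12}{12C^2}\Delta^2\ge\frac{\Delta^2}{36},$$
where we used $C\ge3$.

Note that $a_c-(l_c-l_j)_+=g_c+\min(l_c,l_j)$. Apply (3) to both orderings of the pair, each time with center $\mu_c$. This gives
$$\min\{1,\|g_c-g_j\|\}\,e^{\max(g_c,g_j)(x)}\le e^{-\Delta^2/36+o(\Delta^2)}.$$
If $\{c,j\}$ meets every group, then $\sum_ig_i(x)=0$ implies $\max(g_c,g_j)(x)\ge-1$. Hence $\|g_c-g_j\|\le e^{-\Delta^2/40}$.

This rules out exactly two groups. With one group it applies to every pair, and the theorem follows from $g_c=C^{-1}\sum_j(g_c-g_j)$.

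From now on, suppose for contradiction that there are at least three groups.

**Step 2: $\tau\le0$.** For distinct $k,c,j$, define $x_\pm=\mu_k\pm\frac34(\mu_c-\mu_j)$. By Assumption 1,
$$\begin{aligned}(h_k-h_c)(x_+)&=\tfrac18D_{kc}+\tfrac38(D_{kj}-D_{cj})\ge0,\\(h_k-h_j)(x_-)&=\tfrac18D_{kj}+\tfrac38(D_{kc}-D_{cj})\ge0.\end{aligned}\tag{9}$$
Also, $\frac14|x_\pm-\mu_k|^2=\frac9{64}D_{cj}$.

Given $k$, choose distinct $c,j$ outside its group, and let $|\xi|\le\Delta/100$. Apply (8) to $(k,c)$ at $x_++\xi$ and to $(k,j)$ at $x_-+\xi$, both with center $\mu_k$. Averaging gives
$$\begin{aligned}a_k(\mu_k+\xi)&\le\tfrac14(D_{kc}+D_{kj})-\tfrac{15}{64}D_{cj}+1.2\Delta|\xi|+\tfrac14|\xi|^2+\tau\\&\le\tfrac{83}{192}\Delta^2+1.2\Delta|\xi|+\tfrac14|\xi|^2+\tau.\end{aligned}\tag{10}$$

For every $i\ne k$, we have $(l_k-l_i)(\mu_k+\xi)\ge0.488\Delta^2-\lambda$. Thus the affine function $a_k+l_i-l_k$ is at most $-0.04\Delta^2$ on the ball of radius $\Delta/100$ about $\mu_k$. The set where it exceeds this value is empty or is a half-space missing that ball. Under class $k$, this set has probability at most $e^{-\Delta^2/20000}=e^{-5\delta\Delta^2}$.

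Now
$$-v_k\le q_k(1-p_k)\le\sum_{i\ne k}e^{a_k+l_i-l_k}.$$
With $\eta=Ce^{-5\delta\Delta^2}$, it follows that $-v_Y\le\eta$ outside an event of probability at most $\eta$. By (2) and Cauchy–Schwarz,
$$V\le2C\eta+2C\sqrt{V\eta}\le2C\eta+\tfrac12V+2C^2\eta.$$
So $V\le8C^3e^{-5\delta\Delta^2}$, and $\tau\le-\frac32\delta\Delta^2+o(\Delta^2)\le0$. We may now drop $\tau$ from (8) and (10). This lets us sum over classes without accumulating an error.

**Step 3: every group is a singleton.** First let $\{c\}$ be a singleton group. Suppose $|\xi|\le\Delta$ and $(h_c-h_j)(\mu_j+\xi)\le0$ for all $j\ne c$. These conditions hold in particular when $|\xi|\le\Delta/2$. Apply (8) at $\mu_j+\xi$ with center $\mu_j$, and average over $j\ne c$:
$$a_c(-\rho\mu_c+\xi)\le\tfrac14|\xi|^2.\tag{11}$$
By (7) we may take $\xi=\rho\mu_c$, which gives
$$Ca_c(0)\le\frac{\Delta^2}{3C}.\tag{12}$$

Next let $A$ be a group of size $s\ge2$. There are at least three groups, so $C-s\ge2$ and $C\ge4$.

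For $k\in A$, (10) gives $a_k(\mu_k)\le\frac{83}{192}\Delta^2\le0.433\Delta^2$. For any other $c\in A$,
$$a_c(\mu_k)\le a_k(\mu_k)-\tfrac12D_{ck}+\lambda+1\le-0.067\Delta^2.$$

For $k\notin A$ and distinct $c,j\in A$, (8) and (9) give $a_c(x_+)+a_j(x_-)\le\frac9{32}D_{cj}$. Since $w_c-w_j=\mu_c-\mu_j+\nabla(g_c-g_j)$, the left side equals
$$a_c(\mu_k)+a_j(\mu_k)+\tfrac34D_{cj}+o(\Delta^2).$$
Hence $a_c(\mu_k)+a_j(\mu_k)\le-\frac{15}{32}\Delta^2+o(\Delta^2)$. Averaging over pairs yields $\sum_{c\in A}a_c(\mu_k)\le-0.234\,s\Delta^2$.

Sum these bounds over all $k$, using $\sum_k\mu_k=0$ and $s,\,C-s\ge2$:
$$\frac C{\Delta^2}\sum_{c\in A}a_c(0)\le s\big[0.433-0.067(s-1)-0.234(C-s)\big]\le-0.051\,s(C-s)\le-0.1(C-s).$$
Any other nonsingleton group also contributes a negative amount. By (12), the singletons together contribute at most $(C-s)/12$. This contradicts $\sum_ca_c(0)=0$, so every group is a singleton.

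**Step 4: a probe with only singleton groups is not admissible.** Fix $k$. For $c\ne k$, take $\xi=\rho(\mu_c-\mu_k)$. For every $j\ne c$,
$$(h_c-h_j)(\mu_j+\xi)=-\tfrac12D_{cj}+\tfrac\rho2(D_{cj}+D_{ck}-D_{jk})\le0,$$
because $D_{ck}-D_{jk}\le D_{cj}$ and $\rho\le\frac12$. So (11) gives $a_c(-\rho\mu_k)\le\rho^2\Delta^2/3$. Summing over $c\ne k$, we get $a_k(-\rho\mu_k)\ge-\Delta^2/6$.

Applying (11) to class $k$ over all $|\xi|\le\Delta/2$ gives $a_k(-\rho\mu_k)+\frac12\Delta|w_k|\le\Delta^2/16$. Therefore
$$|w_k|\le\tfrac{11}{24}\Delta\qquad\text{for every }k.$$

Using the posterior property and then Gaussian tilting,
$$\mathbb Ev_Y=\sum_{c\ne j}\mathbb E\big[q_cp_j(p_j-p_c)\big]=\sum_{c\ne j}\pi_j\,\mathbb E_j[q_c]\;\mathbb E\big[(p_j-p_c)(\mu_j+w_c+\zeta)\big].\tag{13}$$
At $\mu_j+w_c+\zeta$, each difference $l_j-l_i$ with $i\ne j$ is Gaussian, with variance $D_{ij}$ and mean at least $D_{ij}/24-\lambda$. All of them exceed $\log(9C)$ with probability at least $1-Ce^{-\Delta^2/1250}\ge0.9$. On that event $p_j\ge0.9$.

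Each final expectation in (13) is therefore at least $0.9\cdot0.8-0.1>0$. Thus $\mathbb Ev_Y>0$, contradicting (2). There are at most two groups, and Step 1 completes the proof. ∎

### B.4 Theorem 2

The last two inequalities follow from Proposition 1 and $R^2\ge\Delta^2/4$. The latter is an equality for $C=2$ and is part of (7) for $C\ge3$. It remains to compare $\operatorname{Err}(S)$ with $\operatorname{Err}^*$.

**Two classes.** We recall the minimizer found by Yu et al. (2025). The entries of $(2+S)p-q$ sum to $2$, so its squared norm is at least $2$. Equality holds exactly when $(2+S)p=q+\mathbf1$, that is, when
$$\frac{p_1}{p_2}=\frac{1+e^{a_1}}{1+e^{-a_1}}=e^{a_1}.$$
The unique optimum is thus $a=2l$. Its evidence $2\cosh(2l_1)$ is a strictly increasing function of $e^F=2\cosh l_1$. Hence $\operatorname{Err}(S)=\operatorname{Err}^*$.

**Three or more classes.** Let $t=8\Delta e^{-\Delta^2/40}\le1$. We have $|\log S-F|\le\max_c|g_c|$. By Theorem 1, (7) and a Gaussian tail bound, this is at most $t/2$ at both $z$ and $z_0$, except with probability at most $4Ce^{-2\Delta^2}$.

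Since $e^F$ is proportional to $f/\phi$,
$$\mathbb Ee^{F(0)-F(z)}=f(0)/\phi(0)\le e^{-R^2/2}.$$
By Markov's inequality, $F(z)\ge F(0)+2$ except with probability at most $e^{2-R^2/2}$.

Outside these two exceptional events, a ranking error implies $F(z_0)\ge F(z)-t\ge F(0)+1$. Convexity of $F$ then gives
$$F((1+t)z_0)\ge F(z_0)+t\big(F(z_0)-F(0)\big)\ge F(z).$$

To bound the probability of this event, project onto the span of the means. This leaves $F$ unchanged and reduces the dimension to at most $C$. In that space, the density of $(1+t)z_0$ at $x$ is at most $e^{t|x|^2}$ times the density of $z_0$. Also $\mathbb Ee^{|z_0|^2/4}\le e^C$, so $|(1+t)z_0|^2\le16(C+\Delta^2)$ except with probability at most $e^{-\Delta^2}$. Altogether,
$$\operatorname{Err}(S)\le e^{16t(C+\Delta^2)}\operatorname{Err}^*+e^{-\Delta^2}+e^{2-R^2/2}+4Ce^{-2\Delta^2}.$$

Proposition 1 gives $\operatorname{Err}^*\ge e^{-R^2/4-o(\Delta^2)}$. By (7), the last three terms total at most $e^{-\Delta^2/16+o(\Delta^2)}\operatorname{Err}^*$. Finally, $16t(C+\Delta^2)=e^{-\Delta^2/40+o(\Delta^2)}$, and the claimed factor follows. ∎

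### B.5 Theorem 3

For $C=2$, Section B.4 lets us replace the optimal probe by $l$ without changing any ranking. So in all cases we may assume $\|g_c\|\le e^{-\Delta^2/40}$. Then $|w_c|\le\Delta$, and $a_j(\mu_y)-a_c(\nu)$ differs from $h_j(\mu_y)-h_c(\nu)$ by at most $2\lambda$. Direct calculation gives
$$\gamma(\nu)=\min_yh_y(\mu_y)-\max_ch_c(\nu).$$

*Part 1.* Condition on $Y=y$. An error implies $a_y(z)-a_c(z_\nu)\le\log C\le\lambda$ for some $c$. Each such difference is Gaussian, with mean at least $\gamma(\nu)-2\lambda$ and variance at most $2\Delta^2$. A union bound gives $\varepsilon_\nu$.

*Part 2.* Choose $c$ maximizing $h_c(\nu)$. A correct ranking implies $a_c(z_\nu)-a_j(z)\le\lambda$ for some $j$. Since $h_j(\mu_y)\le h_y(\mu_y)$ and $|\mu_y|=R$, each such difference has conditional mean at least $|\gamma(\nu)|-2\lambda$. The same union bound applies.

*Part 3.* Put $d_c=|\nu-\mu_c|^2$. Since $C^{-1}\sum_cd_c=|\nu|^2+M$,
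$$2\gamma(\nu)=\min_y\bar D_y-\Big(C^{-1}\sum_cd_c-\min_cd_c\Big)\ge\frac{C-1}C\Big(\Delta^2-\frac{\Delta^2}3\Big)\ge\frac{\Delta^2}3.$$
Part 1 now bounds the error by $e^{-\Delta^2/144+o(\Delta^2)}\le e^{-\Delta^2/150}$. ∎

### B.6 Theorem 4

Proposition 1 gives $\operatorname{Err}^*\to0$. For the second claim we use the coordinates in the statement. The centroid is $\sigma\bar m$, where $\bar m=((T-1)/4,0)$. Put $B=\{2,3,4\}$ and $\epsilon=10/T$.

For an affine function $g$, write $\hat g(x)=\sigma^{-2}g(\sigma x)$. The functions $\hat l_c$ do not depend on $\sigma$, and
$$\nabla\hat l_c=m_c-\bar m,\qquad\hat l_3-\hat l_2=-2x_2,\qquad\hat l_4-\hat l_2=-x_1-x_2.$$

**Step 1: a probe that improves on $l$.** Define affine functions $\beta_c$, summing to zero, by
$$\hat\beta_c=5-\epsilon x_1+\hat l_c-\hat l_2\quad(c\in B),\qquad\hat\beta_1=-15+(1+3\epsilon)x_1+3x_2.$$
Set $s=\frac14e^{-2\epsilon^2\sigma^2}$ and $t=se^{-(5+\epsilon)\sigma^2}$. Consider the probe
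$$q=\big(e^{\beta_1}/(1-t),\ (1-t)e^{\beta_2},\ e^{\beta_3},\ e^{\beta_4}\big).$$
We have $v=\sum_cq_c(p-\mathbf e_c)$ and $\sum_cp_c(p-\mathbf e_c)=0$. The ratio $e^{\beta_c}/p_c$ is the same for all $c\in B$. Consequently $v=H(\mathbf e_2-p)+v'$, where $H=te^{\beta_2}$ and
$$H(\sigma x)=se^{-\epsilon\sigma^2(x_1+1)},\qquad|v'|\le\sqrt2\Big[(1-p_1)q_1+p_1\sum_{c\in B}e^{\beta_c}\Big].$$

For large $T$, substitution shows that $\hat\beta_c(m_k)+|\nabla\hat\beta_c|^2\le-\frac12$ whenever exactly one of $c,k$ equals $1$. For these pairs, $\mathbb E_ke^{2\beta_c}\le e^{-\sigma^2}$. Using $p_1^2\le p_1$, $(1-p_1)^2\le1-p_1$ and the posterior property, we get $\mathbb E|v'|^2=O(e^{-\sigma^2})$.

The Gaussian moment formula also gives $\mathbb EH^2\le s/4$, $\mathbb E_4H\ge s$ and $\mathbb E_2H\le\mathbb E_4H$. Tilting class $k$ by $H$ moves its mean by only $\epsilon\sigma$, so $p_k\to1$ in probability under the tilted law. For large $\sigma$, therefore,
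$$\mathbb E\big[H(|p|^2-p_2)\big]\ge\tfrac14\big(\mathbb E_4[Hp_4]-\mathbb E_2[H(1-p_2)]\big)\ge s/8.$$
By (1), this probe has risk at most $L(l)-s+s/2+O(e^{-\sigma^2/2})$. Hence every optimal probe satisfies, for large $\sigma$,
$$\Gamma:=L(l)-L(a)\ge\tfrac1{16}e^{-2\epsilon^2\sigma^2}.\tag{14}$$

**Step 2: limits of optimal probes.** Take any sequence of optimal probes with $\sigma\to\infty$. The boundedness argument of Section B.1, applied on the ball of radius $\sigma$, shows that the $\hat a_c$ are bounded. Pass to a subsequence along which $\hat a_c\to A_c$. Then $\sum_cA_c\equiv0$.

Write $c\sim j$ if $A_c-\hat l_c=A_j-\hat l_j$. If $c\not\sim j$, then $\|g_c-g_j\|\to\infty$, and (2) and (3) give
$$A_c(x)\le(\hat l_c-\hat l_j)_+(x)+\tfrac14|x-m_k|^2\qquad\text{for all }x,k.\tag{15}$$

We claim that there are classes $y\ne i$ and an affine function $\Psi$ such that
$$A_y=\hat l_y-\hat l_i+\Psi,\qquad|\nabla\Psi|\le6\epsilon,\qquad\Psi(m_y)\ge-20\epsilon^2.\tag{16}$$

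By (1), the variable $-8v_Y-|v|^2$ has mean $\Gamma$, and it is at most $16$. So $\mathbb P(-v_Y\ge\Gamma/16)\ge\Gamma/32$. By (14), this eventually exceeds
$$\mathbb P(|z-\sigma m_Y|>3\epsilon\sigma)=e^{-9\epsilon^2\sigma^2/2}.$$
Thus there are a class $y$ and a point $z_*$ within $3\epsilon\sigma$ of $\sigma m_y$ with $-v_y(z_*)\ge\Gamma/16$.

We have $-v_y=\sum_{i\ne y}p_iq_y(1-e^{g_i-g_y})$, so some term is at least $\Gamma/48$ at $z_*$. For its index $i$, put $\psi=a_y+l_i-l_y$ and $\theta=\min\{1,\|g_i-g_y\|\}$. That term is at most $e^{\psi(z_*)}\theta(1+|z_*|)$. Hence
$$\psi(z_*)+\log\theta\ge-(2\epsilon^2+o(1))\sigma^2.$$
On the ball of radius $4\epsilon\sigma$ about $\sigma m_y$ we have $l_y\ge l_i$, so (3) gives
$$\psi+\log\theta\le(4\epsilon^2+o(1))\sigma^2.$$
Moving from $z_*$ a distance $\epsilon\sigma$ along $\nabla\psi$ shows that $|\nabla\hat\psi|\le6\epsilon+o(1)$. Since $\log\theta\le0$, it follows that $\hat\psi(m_y)\ge-20\epsilon^2-o(1)$. Passing to a subsequence with fixed $y,i$ proves (16).

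**Step 3: the shape of the limit.** In the rest of the proof, $O(1)$ is bounded independently of $T$. By (16), $\Psi$ varies by $O(1)$ over the four points $m_k$.

Call $B$ *split* if its members are not all equivalent. In that case every class $c$ is inequivalent to some $j\in B$. Then (15) gives $A_c(m_k)\le\frac12|m_k-m_j|^2\le2$ for $k\in B$. Since the $A_c$ sum to zero,
$$|A_c(m_k)|\le6\qquad(\text{all }c,\ k\in B,\ B\text{ split}).\tag{17}$$
We establish five facts for large $T$.

*(a) Class $1$ is equivalent to no $k\in B$.* Suppose $1\sim k$. Then $(A_k-A_1)(m_k)\ge T^2/2$, so by (17) $B$ is not split. All four classes are then equivalent, which forces $A_c=\hat l_c$ and $\Psi=\hat l_i$. But $|\nabla\hat l_i|\ge(T-1)/4$, contradicting (16).

*(b) We have $y\ne1$.* Suppose $y=1$. If $i=2$, take $j=3$ and $x=(T,-1)$. Otherwise take $j=2$ and $x=(T,1)$. In both cases $(\hat l_j-\hat l_i)(x)\ge2$. By (a), we may apply (15) with $c=k=1$, obtaining $2+\Psi(x)\le\frac14$. However, (16) gives $\Psi(x)\ge-20\epsilon^2-6\epsilon$.

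*(c) We have $i\ne1$.* Suppose $i=1$. Then $A_y(m_y)\ge T^2/2-20\epsilon^2$, so $B$ is not split. Thus $A_c=\hat l_c-\hat l_1+\Psi$ for all $c\in B$. Applying (15) to $(y,1)$ at $m_y$ gives $\Psi(m_y)\le0$. Therefore
$$A_1(m_1)=\sum_{c\in B}(\hat l_1-\hat l_c)(m_1)-3\Psi(m_1)\ge\tfrac32T^2-O(1).$$
But (15) for $(1,2)$ gives $A_1(m_1)\le(T^2+1)/2$.

*(d) We have $A_c(m_k)=O(1)$ for all $c$ and all $k\in B$.* If $B$ is split, this is (17). Otherwise, by (b) and (c), $y,i\in B$ and $A_c=\hat l_c-\hat l_i+\Psi$ for $c\in B$. By (a) and (15), $\Psi(m_1)=A_i(m_1)\le0$. Together with (16), this gives $\Psi(m_k)=O(1)$ for every $k$. The claim follows for $c\in B$, and then for $c=1$ because the $A_c$ sum to zero.

*(e) Some class $c$ has $\partial_1A_c\ge1/6$.* If $4\in\{y,i\}$, then (b), (c) and (16) give $|\partial_1A_y|\ge1-6\epsilon$. Otherwise, by reflection, we may take $y=2$ and $i=3$. Then $A_2(-1,1)\ge2-20\epsilon^2-6\epsilon$. If $2\not\sim4$, (15) with $j=k=4$ would bound this value by $1/4$. So $2\sim4$, and $\partial_1(A_2-A_4)=1$. In either case, one of the four derivatives has absolute value at least $1/2$. They sum to zero, so one of them is at least $1/6$.

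**Step 4: the ranking is reversed.** Since $0=(m_2+m_3)/2$, fact (d) gives $A_c(0)=O(1)$ for all $c$. By (d) and (e), for sufficiently large $T$,
$$\max_cA_c(\bar m)\ge\frac{T-1}{24}-O(1)>\max_{k\in B}\max_cA_c(m_k).$$
Given $Y=k$, the variable $\sigma^{-2}\log S(z)$ converges in probability to $\max_cA_c(m_k)$. Likewise, $\sigma^{-2}\log S(z_0)$ converges in probability to $\max_cA_c(\bar m)$.

For each of the three classes in $B$, the conditional ranking error therefore tends to one. Every sequence of optimal probes with $\sigma\to\infty$ has such a subsequence, so $\liminf\operatorname{Err}(S)\ge3/4$. ∎
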